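# Feature Dimension Sets the Gain of the Best Shuffle for Graph Convolution: Gaussian Block Model Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

If feature vectors may be rearranged within each class, is a random arrangement the best one for graph convolution? Lee et al. (2024) found that random shuffling improves graph neural networks, and argued that topology–feature dependence should ideally vanish. We compute the asymptotic optimum over all arrangements. We take their two-class model CSBM-X with no built-in dependence, $n$ nodes, degree between $\log^5 n$ and $n/\log^2 n$, and spherical Gaussian features of dimension $k$.

(*i*) If $(\log n)/k\to R\in(0,\infty)$, the best shuffle improves on the random one by an explicit factor. After one convolution, it multiplies the mean distance to the class mean by the root $r<1$ of $(r^2-1)/2-\log r=R$.

(*ii*) At a constant signal-to-noise ratio, we find the least classification error among shuffles that see the feature noise only through its inner products. The random shuffle is optimal exactly when $k\gg\log n$. For $k\ll\log n$, the least error tends to zero.

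(*iii*) We also treat regular graphs with fixed degree and few short cycles. For $k\asymp\log n$, a polynomial-time shuffle comes within a factor $e$ of the least variance, and its expected feature homophily is negligible.

## 1. Introduction

Graph convolution averages $d$ neighboring features, which divides independent noise by $\sqrt d$ (Baranwal et al., 2021). Lee et al. (2024) studied how this changes when features depend on the topology (*A-X dependence*). They permuted feature vectors at random within each class and saw accuracy rise on homophilous benchmarks. In their random graph model CSBM-X, one parameter $\tau$ controls the dependence, and their Theorem 4.3 places the smallest error at $\tau=0$.

That comparison covers a one-parameter family of dependences. A fixed graph with fixed feature vectors has $((n/2)!)^2$ within-class arrangements, all with the same class-homophily and the same feature informativeness. Some of them might make the noise cancel inside every neighborhood. This leads to two research questions (RQs).

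- **RQ1.** How far can the best shuffle improve on the random one?
- **RQ2.** Does the improvement persist at bounded degree, and can it be found efficiently?

We answer RQ1 exactly for CSBM-X with $\tau=0$ and $\log^5n\le d\le n/\log^2n$. A shuffle has about $\log n$ nats of freedom per node. Shrinking one node's $k$-dimensional residual by a factor $r$ costs $kI(r)$ nats, for an explicit function $I$. For $k\asymp\log n$, we prove that this budget cannot be exceeded and can be spent in full (Theorem 4.1). This determines the optimal error over rotation-invariant shuffles in every dimension (Theorem 4.2).

For RQ2, we give a polynomial-time shuffle on locally tree-like regular graphs, and a lower bound within a factor $e$ of it (Theorem 5.1). Like the shuffle of Lee et al., all shuffles here use the true classes.

## 2. Preliminaries

**Graphs and features.** The $n$ nodes form two classes $V_+,V_-$ of size $m=n/2$, with labels $Y_v=\pm1$. Each node $v$ has a set $N_v$ of $d$ neighbors, and $A$ is the adjacency matrix. The features are
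$$X_v=Y_v\mu+Z_v\in\mathbb R^k,$$
where the rows $Z_v$ of $Z$ are i.i.d. $\mathcal N(0,I_k)$ and independent of $A$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

**CSBM-X.** At $\tau=0$, each node independently draws $d^+$ other nodes from its class and $d^-$ nodes from the opposite class, uniformly without replacement. Edges are directed, and $d=d^++d^-$.

**Shuffles.** A *shuffle* is a class-preserving permutation $\pi$. It gives node $u$ the feature $X_{\pi(u)}$. A uniformly random shuffle leaves the law of the data unchanged.

**Class-controlled feature homophily (CFH).** Subtract from each feature its empirical class mean. Let $\bar b$ be the mean distance between distinct nodes, and $\bar d$ the mean distance from a node to its neighbors. The graph-level CFH of Lee et al. is $\mathbf h=\bar b-\bar d$, with normalized form $\tilde{\mathbf h}=\mathbf h/\max(\bar b,\bar d)$. Here $\bar b$ has order $\sqrt k$.

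## 3. Measure and Budget

**Residual radius.** Define
$$S_v(\pi)=\frac1{\sqrt d}\sum_{u\in N_v}Z_{\pi(u)},\qquad r_v(\pi)=\frac{\|S_v(\pi)\|}{\sqrt k}.$$
If $v$ has $d^+$ same-class and $d^-$ different-class neighbors, its convolved feature is $\frac{d^+-d^-}{d}Y_v\mu+S_v/\sqrt d$. Thus $r_v$ is its distance from the convolved class mean, scaled so that $\mathbb E r_v^2=1$ under the random shuffle.

**Classification error.** Following Lee et al., we classify a node by the sign of its convolved feature along $\mu$. In all statements about error, we assume that the signal-to-noise ratio satisfies
$$(d^+-d^-)\|\mu\|/\sqrt d\ \to\ s\in(0,\infty).$$
The *error* is the expected fraction of misclassified nodes. For the random shuffle, it tends to $\Phi(-s)$, where $\Phi$ is the standard normal distribution function.

**Isotropic rules.** A shuffle that knows the direction of $\mu$ could write the labels into the noise along it. To exclude this, we call a randomized rule for choosing $\pi$ *isotropic* if the law of $\pi$ given $(A,Y,Z)$ depends on $Z$ only through $ZZ^\top$. CFH and the edge weights of CSBM-X also depend on $Z$ only through $ZZ^\top$. Let $\mathrm{Err}^*(k)$ be the infimum of the error over isotropic rules, and put $\psi_s(r)=\Phi(-s/r)$.

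**Lemma 3.1 (Radius determines error).** *If $k\to\infty$, every isotropic rule has error $\mathbb E\frac1n\sum_v\psi_s(r_v)+o(1)$, uniformly over rules.*

**Lemma 3.2 (Monotonicity).** *For the same graph and the same $\|\mu\|$, $\mathrm{Err}^*(k)$ is nondecreasing in $k$.*

**Budget.** Set
$$I(r)=\frac{r^2-1}2-\log r,\qquad R=\lim\frac{\log n}k .$$
For finite $R$, let $r_R\in(0,1]$ solve $I(r_R)=R$. For a nondecreasing loss $\psi$, define
$$M_\psi(R)=\inf\{\mathbb E\psi(\bar r):\ \bar r\text{ a random variable in }(0,1],\ \mathbb E I(\bar r)\le R\}.$$
The function $I(e^x)$ is convex and decreasing on $x\le0$. If $\psi(e^x)$ is also convex there, Jensen's inequality gives $M_\psi(R)=\psi(r_R)$. This covers $\psi(r)=r$, and it covers $\psi_s$ when $s\ge1$.

Appendix A contains the full proofs of all results.

## 4. Graph Model and Optimal Shuffle

This section answers **RQ1**.

**Analysis setting.** The graph is CSBM-X with $\tau=0$ and $\log^5n\le d\le n/\log^2n$.

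**Theoretical analysis.** The first theorem ranges over all shuffles, isotropic or not.

**Theorem 4.1 (The best shuffle).** *Let $R\in(0,\infty)$, and let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and Lipschitz. Then*
$$\mathbb E\min_\pi\frac1n\sum_v\psi(r_v(\pi))\ \longrightarrow\ M_\psi(R).$$
*In particular, the expected least mean radius tends to $r_R$.*

*Proof sketch.* We first replace the graph by a Gaussian matrix. A fixed shuffle then attains radii $(\bar r_v)$ with probability about $\exp(-k\sum_vI(\bar r_v))$. There are about $e^{n\log n}$ shuffles, which gives the lower bound.

For attainability, we count successful shuffles by the second moment method. Two shuffles can be correlated by agreeing on many nodes, by assigning similar vectors, or by both at once. Lemma A.2 shows that one convex function bounds the entropy cost of all these options from below. Lemma A.1 shows that the same function bounds the gain in joint success probability from above. Gaussian concentration completes the argument. ∎

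**Theorem 4.2 (Optimal error).** *For $R\in[0,\infty]$,*
$$\mathrm{Err}^*(k)\ \longrightarrow\ \begin{cases}0,&R=\infty,\\ M_{\psi_s}(R)\in(0,\Phi(-s)),&0<R<\infty,\\ \Phi(-s),&R=0.\end{cases}$$
*For $s\ge1$, the middle value equals $\Phi(-s/r_R)$.*

The table gives the limiting values at $s=1$.

| $k/\log n$ | $\to0$ | $1$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|
| Radius $r_R$ | 0 | 0.229 | 0.702 | 0.902 | 1 |
| Error, best isotropic rule | 0 | 0.0006% | 7.7% | 13.4% | 15.9% |
| Error, random shuffle | 15.9% | 15.9% | 15.9% | 15.9% | 15.9% |

The limit of CFH does not distinguish the last two rows.

**Proposition 4.3.** *For any $k=k(n)\ge1$, $\max_\pi|\tilde{\mathbf h}(\pi)|\to0$ in probability.*

**Summary.** Among isotropic rules, having no A-X dependence is asymptotically optimal if and only if $k/\log n\to\infty$. In any fixed dimension, including the case $k=1$ analyzed by Lee et al., a suitable dependence removes essentially all errors.

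## 5. Feature Shuffle in Bounded-Degree Graphs

This section answers **RQ2**.

**Analysis setting.** Fix $d\ge2$. Take any sequence of undirected $d$-regular graphs with $o(n)$ cycles of each fixed length, and any two classes of equal size.

**Theorem 5.1.** *Let $R\in(0,\infty]$ and $\varepsilon>0$.*

*(i) W.h.p., every shuffle satisfies*
$$\frac1n\sum_vr_v^2\ \ge\ \Big(1-\frac1d\Big)^{d-1}e^{-2R}-\varepsilon .$$

*(ii) There are a number $0<\omega\le e^{-2R}+\varepsilon$ and a polynomial-time isotropic rule with*
$$\mathbb E\,\frac1n\sum_vr_v^2\to\omega,\qquad \mathbb E\,\mathbf h=o(\sqrt k).$$
*If every node has $d^+$ same-class and $d^-$ different-class neighbors, the rule's error tends to $\Phi(-s/\sqrt\omega)$.*

*Proof sketch.* Part (i) is a volume bound. For (ii), we draw a Gaussian field whose neighborhood sums nearly vanish and whose adjacent values are uncorrelated. We then match the available features to this field by solving a bounded number of linear assignment problems. ∎

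**Summary.** We have $(1-1/d)^{d-1}>1/e$ and $e^{-2R}=\lim n^{-2/k}$. So for $k\asymp\log n$, the best variance ratio lies asymptotically between $n^{-2/k}/e$ and $n^{-2/k}$. For fixed $k$, the error can be made arbitrarily small at constant degree. The cancellation takes place between nodes that share a neighbor, whereas CFH compares adjacent nodes.

## 6. Discussion

**GNN theory: the prior literature.** Baranwal et al. (2021) and Wang et al. (2024) analyze convolution when features are independent of the graph given the labels. Lee et al. (2024) introduce dependence through $\tau$. Zheng et al. (2024) introduce it by applying a resolvent of $A$ to independent features. These last two works are the closest to ours, and each treats a parametric family. Linkerhägner et al. (2024) improve the alignment of graph and features by modifying both. We know of no earlier result on the optimum over arrangements of fixed features on a fixed graph.

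**GNN theory: the present work.** Minimizing $\sum_vr_v^2$ is a random quadratic assignment problem. For classical instances with independent entries, the best and worst assignments have asymptotically equal cost (Burkard & Fincke, 1983). Here one matrix has rank $k$, and optimization changes the leading term when $k=O(\log n)$. The analogous problem with signs in place of permutations is studied by Aubin et al. (2019) and Turner et al. (2020).

Several of our tools are borrowed. Boosting a second moment bound by concentration follows Frieze (1990). Gaussian replacement in a free energy follows Chatterjee (2005) and Dembo et al. (2017). The field in Section 5 approximates a Gaussian wave (Csóka et al., 2015; Harangi & Virág, 2015), and the matching step uses the random sphere-covering exponent (Wyner, 1967). The main new ingredients are Lemmas A.1 and A.2.

**Limitations and future works.** Our shuffles use all labels, so they measure what A-X dependence can do and are not learning algorithms. The results concern one convolution and spherical Gaussian noise. The exact formula does not cover bounded or linear degree, and its proof gives no efficient algorithm. Whether $r_R$ can be reached in polynomial time remains open, as does the exact constant in Theorem 5.1.

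## A. Proofs

### A.1. Proofs for the Measure

**Proof of Lemma 3.1.** Given $(A,ZZ^\top,\pi)$, the law of $Z$ is invariant under rotations of $\mathbb R^k$. Hence $S_v$ is uniform on the sphere of radius $r_v\sqrt k$. Its component along $\mu$ is $r_v$ times a symmetric variable whose distribution function tends uniformly to $\Phi$. So $v$ is misclassified with conditional probability $\psi_s(r_v)+o(1)$, uniformly in $r_v$. ∎

**Proof of Lemma 3.2.** Let $k'\ge k$. Append $k'-k$ independent Gaussian columns to $Z$, pad $\mu$ with zeros, and apply an isotropic rule for dimension $k'$. This is an isotropic rule for dimension $k$ with the same error. ∎

### A.2. Gain and Cost of Correlation

In A.2–A.4, $R\in(0,\infty)$, so $k\asymp\log n$. Matrix norms without a subscript are operator norms.

Let $g(c)=-\frac12\log(1-c^2)$. The tangent to $g$ at $b$ takes the value $g(b)+b/(1+b)$ at $1$. This value increases from $0$ to $\infty$ as $b$ runs over $[0,1)$. Let $c_a$ be the point where it equals $a$, and define
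$$h_a(c)=\begin{cases}g(c),&0\le c\le c_a,\\ a-g'(c_a)(1-c),&c_a\le c\le1.\end{cases}$$
Then $h_a$ is nondecreasing. It is the largest convex function on $[0,1]$ that is at most $g$ on $[0,1)$ and at most $a$ at $1$.

For a $k\times k$ matrix $C$ with singular values $c_i\le1$, put $H_a(C)=\sum_ih_a(c_i)$. By Ky Fan's majorization inequality for singular values, $H_a$ is convex.

**Lemma A.1 (Gain).** *For $r\in(0,1]$ and $c\in[0,1]$, there is $t\ge0$ with*
$$q:=2I(r)+tr^2-\tfrac12\log\big((1+t)^2-t^2c^2\big)\ \le\ h_{I(r)}(c).$$

*Proof.* For $r=1$, take $t=0$. Otherwise, write $y=r^2$, $\delta=1-y$, $a=I(r)$ and $\lambda=g'(c_a)$. If $c\le c_a$, the choice $t=\delta/y$ gives $q=g(\delta c)\le g(c)$.

If $c>c_a$, take $t=\delta/(y(1+c))$ and substitute $u=(1-c)/(1+c)$. Then
$$h_a(c)-q=f(u):=\tfrac12\log\Big(1+\frac{\delta u}y\Big)-\frac{\delta u}2-\frac{2\lambda u}{1+u}.$$
We need $f\ge0$ on $[0,u_0]$, where $u_0$ corresponds to $c_a$. In these coordinates, $g'(c)=(1-u^2)/(4u)$, and
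$$P(u_0)=2a=-\delta-\log y,\qquad\text{where } P(u):=\log\frac{(1+u)^2}{4u}+1-u .$$
The function $P$ is decreasing on $(0,1]$.

*Step 1: $\lambda\le\kappa:=\delta^2/(4y)$.* The function $\gamma(\kappa)=\min_c\,[g(c)+\kappa(1-c)]$ is strictly increasing, and $\gamma(\lambda)=a$. Its derivative is $2u/(1+u)$, where $u$ solves $(1-u^2)/(4u)=\kappa$. Since $(1-y^2)/(4y)\ge\kappa$, we have $u\ge y$.

As $y$ varies, $da/d\kappa=2y/(1+y)\le\gamma'(\kappa)$. Both $a$ and $\gamma$ vanish at $\kappa=0$. Hence $\gamma(\kappa)\ge a$, and so $\kappa\ge\lambda$.

*Step 2: $u_0\le2y$.* This is clear for $y\ge\frac12$. For $y<\frac12$,
$$P(2y)-2a=2\log(1+2y)-3y+2-\log8\ \le\ \tfrac32-\log\tfrac92<0,$$
where the maximum is attained at $y=\frac16$.

*Step 3: $f(u_0)\ge0$.* Substituting $-\log y=P(u_0)+\delta$ and $\lambda=(1-u_0^2)/(4u_0)$ gives
$$2f(u_0)=\log\frac{(1+u_0)^2}{4u_0}+\log\big(1-\delta(1-u_0)\big)+\delta(1-u_0).$$
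The right side decreases in $\delta$, and $\delta\le1-u_0/2$ by Step 2. It is therefore at least $\Psi(u_0)$, where
$$\Psi(u)=\log\frac{(1+u)^2(3-u)}8+\frac{(1-u)(2-u)}2,\qquad \Psi'(u)=\frac{(1-u)(1-5u+2u^2)}{2(1+u)(3-u)}.$$
On $[0,1]$, $\Psi$ first increases and then decreases. Also $\Psi(0)=1-\log\frac83>0$ and $\Psi(1)=0$. Thus $\Psi\ge0$.

*Step 4.* The derivative $f'(u)$ has the sign of $\delta^2(1-u)(1+u)^2-4\lambda(y+\delta u)$. This expression is concave on $[0,1]$, and it is nonnegative at $0$ by Step 1. So $f'$ can change sign only from positive to negative. Therefore $f\ge\min(f(0),f(u_0))=0$ on $[0,u_0]$. ∎

Within each class, let $\Gamma=\frac1m\sum_uZ_uZ_u^\top$, and define the whitened features $\hat Z_u=\Gamma^{-1/2}Z_u$. By Chebyshev's inequality, $\|\Gamma-I_k\|\le n^{-1/3}$ w.h.p.

**Lemma A.2 (Cost).** *Fix one class and $0\le a<R$. For a uniform permutation $\sigma$ of that class, let $C_\sigma=\frac1m\sum_u\hat Z_u\hat Z_{\sigma(u)}^\top$. Then, w.h.p. over $Z$,*
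$$\mathbb E_\sigma\exp\big(mH_a(C_\sigma)\big)\le e^{o(nk)}.$$

*Proof.* Whitening ensures $\|C_\sigma\|\le1$. Write $\Sigma_C=\begin{pmatrix}I_k&C\\C^\top&I_k\end{pmatrix}$. For $\|B\|\le c_a$, let $K_B(x,x')$ be the density of $\mathcal N(0,\Sigma_B)$ relative to $\mathcal N(0,I_{2k})$, and put
$$\Lambda_B(C)=-\tfrac12\log\det\Sigma_B-\tfrac12\operatorname{tr}\big((\Sigma_B^{-1}-I_{2k})\Sigma_C\big).$$
If $B=O_1\operatorname{diag}(b_i)O_2^\top$ is a singular value decomposition, then
$$\Lambda_B(C)=\sum_i\big[g(b_i)+g'(b_i)\big((O_1^\top CO_2)_{ii}-b_i\big)\big].$$
This has two consequences. First, $\Lambda_B(I_k)\le ka$. Second, $\Lambda_B(C)=H_a(C)$ when $B$ is obtained from $C$ by capping its singular values at $c_a$.

*Reduction to row sums.* Let $\mathcal B$ be a $1/k$-net of $\{\|B\|\le c_a\}$, of size at most $(3k)^{k^2}=e^{o(m)}$. The map $B\mapsto\Lambda_B(C)$ is $O(k)$-Lipschitz. Since $\Gamma=I_k+o(1)$, we also have
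$$\sum_u\log K_B(Z_u,Z_{\sigma(u)})=m\Lambda_B(C_\sigma)+o(mk),$$
uniformly in $B$ and $\sigma$. It therefore suffices to bound $\mathbb E_\sigma\prod_uK_B(Z_u,Z_{\sigma(u)})$ by $e^{o(nk)}$, uniformly over $\mathcal B$.

A permanent is at most the product of its row sums, and $m^m/m!\le e^m$. With $T_u=\frac1m\sum_{w\ne u}K_B(Z_u,Z_w)$, this gives
$$\mathbb E_\sigma\prod_uK_B(Z_u,Z_{\sigma(u)})\le e^m\prod_u(1+T_u)\prod_u\max\Big(1,\frac{K_B(Z_u,Z_u)}m\Big).\tag{1}$$

*Off-diagonal terms.* For a subset $L$ of the class and $u\in L$, put $T_u^L=\frac1m\sum_{w\notin L}K_B(Z_u,Z_w)$. Given the features outside $L$, these variables are independent with means at most $1$. Hence $\mathbb E\prod_{u\in L}(1+T_u^L)\le2^m$. By Markov's inequality and a union bound,
$$\sum_{u\in L}\log(1+T_u^L)\le2m\quad\text{for all }L\text{ and all }B\in\mathcal B,$$
except with probability $(4/e^2)^me^{o(m)}$.

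Now average over a uniformly random $L$. By symmetry, with probability at least $\frac14$ we have both $u\in L$ and $T_u^L\ge T_u/2$. Since $\log(1+T_u/2)\ge\frac12\log(1+T_u)$, we obtain $\sum_u\log(1+T_u)\le16m$.

*Diagonal terms.* We can write
$$\log K_B(z,z)=\Lambda_B(I_k)+\langle Q_B,zz^\top-I_k\rangle,\qquad\|Q_B\|_F=O(\sqrt k).$$
For large $n$, $\Lambda_B(I_k)\le ka\le\log m$. Viewed as a vector in $\mathbb R^{k^2}$, $Z_uZ_u^\top-I_k$ has a second moment matrix of norm $2$. By Chebyshev's inequality, its empirical version has norm at most $3$ w.h.p. Cauchy–Schwarz then bounds the logarithm of the last product in (1) by
$$\sum_u|\langle Q_B,Z_uZ_u^\top-I_k\rangle|=O(m\sqrt k),$$
for all $B$ at once. Thus (1) is $e^{o(nk)}$. ∎

### A.3. Replacing the Graph by a Gaussian Matrix

Call $Z$ *typical* if, for a large constant $K$:

- $\|Z_u\|\le K\sqrt k$ for all $u$;
- both class averages of $Z$ have norm at most $K\sqrt{k/n}$;
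- $\|\Gamma-I_k\|\le n^{-1/3}$ in both classes.

This holds w.h.p. For a real $n\times n$ matrix $b$, let
$$\mathcal E_\pi(b)=\sum_v\psi\Big(k^{-1/2}\Big\|\sum_ub_{vu}Z_{\pi(u)}\Big\|\Big).$$
Put $\theta_{v\ell}=d^+/d$ if $v\in V_\ell$, and $\theta_{v\ell}=d^-/d$ otherwise. Let $\mathbf G$ have independent entries $\mathbf G_{vu}\sim\mathcal N(0,\theta_{v\ell}/m)$ for $u\in V_\ell$.

**Lemma A.3.** *Uniformly over typical $Z$,*
$$\mathbb E_A\min_\pi\mathcal E_\pi(A/\sqrt d)=\mathbb E_{\mathbf G}\min_\pi\mathcal E_\pi(\mathbf G)+o(n).$$

*Proof.* By uniform approximation, we may assume that $\psi$ is constant near $0$ and has bounded derivatives of orders one to four. The same derivatives of $x\mapsto\psi(\|x\|)$ are then bounded independently of $k$. For fixed $\beta>0$, set
$$F(b)=-\frac1{\beta k}\log\sum_\pi e^{-\beta k\mathcal E_\pi(b)} .$$
This differs from the minimum by $O(n/\beta)$. So it suffices to compare the expectations of $F$, and then let $\beta\to\infty$.

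For $x\in\mathbb R^n$, let $|x|_Z=\max_\pi\|\sum_ux_uZ_{\pi(u)}\|/\sqrt k$, so that $|x|_Z\le K\|x\|_1$. Differentiating $F$ in $j\le4$ directions within one row gives
$$|\partial_{x_1}\cdots\partial_{x_j}F|\le O(k^{j-1})\prod_i|x_i|_Z .\tag{2}$$
Indeed, each term is $\pm(\beta k)^{i-1}$ times a joint cumulant of $i\le j$ derivatives of $\mathcal E_\pi$ under the Gibbs weights.

Fix a row and a class $V_\ell$. The row draws nodes $U_1,\dots,U_q$, with $q\le d$, from $m'\in\{m-1,m\}$ candidates. Let $p_i$ be the uniform probability vector on the candidates left after $i$ draws, and let $D_i=e_{U_i}-p_{i-1}$. Since $p_i=p_{i-1}-D_i/(m'-i)$,
$$\sum_ie_{U_i}=qp_0+\sum_iw_iD_i,\qquad w_i=\frac{m'-q}{m'-i}=1-O(d/n).$$
Each $p_i$ is within $O((i+1)/n)$ of $\mathbf 1_{V_\ell}/m$ in $\ell_1$. Hence $|p_0|_Z=O(n^{-1/2})$ and $|p_i|_Z^2=O(d/n)$. Dropping all the terms $qp_0/\sqrt d$ changes $F$ by $O(n\sqrt{d/n})=o(n)$.

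Now replace the $nd$ increments $w_iD_i/\sqrt d$, from last to first, by independent vectors $\xi/\sqrt d$. Here $\xi$ has independent $\mathcal N(0,1/m)$ entries on $V_\ell$ and is zero elsewhere. At each step, condition on the earlier draws and the later Gaussians, and let $b$ be the sum of the other increments. Let $\Delta=\frac1m\sum_{u\in V_\ell}\partial_{e_u}^2$ act on the current row.

The vector $D_i$ is centered, with covariance $\operatorname{diag}(p_{i-1})-p_{i-1}p_{i-1}^\top$. Taylor's theorem and (2) give
$$\mathbb EF(b+w_iD_i/\sqrt d)=F(b)+\frac{\Delta F(b)}{2d}+O\Big(\frac kn+\frac{k^2}{d^{3/2}}\Big).$$
By the heat equation, $t\mapsto\mathbb EF(b+\sqrt t\,\xi)$ has first derivative $\frac12\mathbb E\Delta F$ and second derivative $\frac14\mathbb E\Delta^2F=O(k^3)$. Thus
$$\mathbb EF(b+\xi/\sqrt d)=F(b)+\frac{\Delta F(b)}{2d}+O\Big(\frac{k^3}{d^2}\Big).$$
The total error is $n\cdot O(kd/n+k^2/\sqrt d+k^3/d)$, which is $o(n)$ in our degree range. ∎

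### A.4. Proof of Theorem 4.1

The normalized minimum lies between $0$ and its value at the identity, which has bounded second moment. Events of probability $o(1)$ can therefore be ignored. Fix a typical $Z$ and apply Lemma A.3.

Replacing $Z$ by $\hat Z$ changes every $\mathcal E_\pi(\mathbf G)/n$ by $O(\|\mathbf G\|\,\|Z-\hat Z\|_F/\sqrt{nk})$. This is $o(1)$ in expectation, since $\mathbb E\|\mathbf G\|=O(1)$. So from now on we take
$$S_v(\pi)=\sum_u\mathbf G_{vu}\hat Z_{\pi(u)} .$$
For each $\pi$, these vectors are i.i.d. $\mathcal N(0,I_k)$. Note also that $M=M_\psi$ is finite, nonincreasing and convex, hence continuous on $(0,\infty)$.

**Lower bound.** The density of $r_v$ is $O(\sqrt k)\,r^{-1}e^{-kI(r)}$. For $\beta>0$, it follows that
$$\mathbb Ee^{-k\psi(r_v)/\beta}\le\exp\Big(-\frac k\beta\inf_r\,[\psi(r)+\beta I(r)]+o(k)\Big).$$
Since $\psi$ is nondecreasing, the infimum can be restricted to $r\le1$. Jensen's inequality gives
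$$\mathbb E\min_\pi\mathcal E_\pi\ge-\frac\beta k\log\sum_\pi\mathbb Ee^{-k\mathcal E_\pi/\beta}\ge n\Big(\inf_{r\le1}[\psi(r)+\beta I(r)]-\beta R-o(1)\Big).$$
Let $-\beta_0\le0$ be a subgradient of $M$ at $R$. For $r\le1$,
$$\psi(r)\ge M(I(r))\ge M(R)-\beta_0(I(r)-R).$$
Letting $\beta\downarrow\beta_0$ proves the lower bound.

**Upper bound: first moment.** By continuity of $M$ and rounding upward, it suffices to attain $\mathbb E\psi(\bar r)$ for a finitely valued $\bar r$ with $\mathbb EI(\bar r)<a<R$. We may assume that the conclusion of Lemma A.2 holds in both classes.

Assign targets $\bar r_v$, using the same list in both classes, whose empirical law tends to that of $\bar r$. Group the nodes by class and target. There are $O(1)$ groups, each of linear size. Let $\Omega_\pi$ be the event that
$$\frac1{|U|}\sum_{v\in U}S_v(\pi)S_v(\pi)^\top\preceq r^2I_k\quad\text{for each group }U\text{ with target }r,\tag{3}$$
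$$\sum_v\big(\|S_v(\pi)\|-\bar r_v\sqrt k\big)_+^2\le4n .\tag{4}$$

Change measure so that the $S_v$ are independent $\mathcal N(0,(1-n^{-1/4})^2\bar r_v^2I_k)$. W.h.p., every matrix on the left of (3) is then within $n^{-1/3}$ of its mean. On that event, (3) holds, and the original density relative to the new one is $\exp(-k\sum_vI(\bar r_v)+o(nk))$. Each summand of (4) has mean at most $2$, so (4) has probability at least $\frac12$. Therefore
$$\mathbb P(\Omega_\pi)\ge\exp\Big(-k\sum_vI(\bar r_v)-o(nk)\Big).\tag{5}$$

**Upper bound: second moment.** For shuffles $\pi$ and $\sigma$, the cross-covariance of $S_v(\pi)$ and $S_v(\sigma)$ is
$$C_v=\sum_\ell\theta_{v\ell}C^\ell,\qquad C^\ell=\frac1m\sum_{u\in V_\ell}\hat Z_{\pi(u)}\hat Z_{\sigma(u)}^\top .$$
This matrix is constant on each group $U$. Express $S_v(\pi)$ and $S_v(\sigma)$ in its left and right singular bases. Their coordinates form independent standard Gaussian pairs $(x_{vi},x'_{vi})$, whose correlations are the singular values $c_i$.

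On $\Omega_\pi\cap\Omega_\sigma$, condition (3) gives $\sum_{v\in U}(x_{vi}^2+x_{vi}'^2)\le2|U|r^2$ for each $i$. By Chernoff's bound and Lemma A.1, this inequality has probability at most
$$\inf_{t\ge0}\Big(\frac{e^{tr^2}}{\sqrt{(1+t)^2-t^2c_i^2}}\Big)^{|U|}\le\exp\big(|U|\,[h_{I(r)}(c_i)-2I(r)]\big).$$
Multiplying over $i$ and $U$, and using (5), we get
$$\frac{\mathbb P(\Omega_\pi\cap\Omega_\sigma)}{\mathbb P(\Omega_\pi)\mathbb P(\Omega_\sigma)}\le\exp\Big(\sum_vH_{I(\bar r_v)}(C_v)+o(nk)\Big).$$

Let $\bar h$ be the average of $h_{I(\bar r_v)}$ over a class. It is convex, lies below $g$, and has $\bar h(1)\le a$ for large $n$. Hence $\bar h\le h_a$. The two classes have the same targets and $d^+/d+d^-/d=1$, so $\sum_v\theta_{v\ell}h_{I(\bar r_v)}=m\bar h$ for each $\ell$. Convexity now yields
$$\sum_vH_{I(\bar r_v)}(C_v)\le\sum_\ell\sum_v\theta_{v\ell}H_{I(\bar r_v)}(C^\ell)\le mH_a(C^+)+mH_a(C^-).$$
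For independent uniform $\pi$ and $\sigma$, the matrices $C^+$ and $C^-$ are independent and distributed as in Lemma A.2. So the count $J=\sum_\pi\mathbf 1_{\Omega_\pi}$ satisfies
$$\mathbb P(J>0)\ge\frac{(\mathbb EJ)^2}{\mathbb EJ^2}\ge e^{-o(nk)}.$$

**Upper bound: concentration.** Define
$$\mathcal D=\min_\pi\Big(\sum_v\big(\|S_v(\pi)\|-\bar r_v\sqrt k\big)_+^2\Big)^{1/2}.$$
Each $S_v(\pi)$ is the image of the standard Gaussians underlying row $v$ under a linear map of norm one. Thus $\mathcal D$ is a $1$-Lipschitz function of standard Gaussians, and
$$\mathbb P(\mathcal D\le\mathbb E\mathcal D-x)\le e^{-x^2/2}\qquad(x\ge0).$$
By (4), $\mathbb P(\mathcal D\le2\sqrt n)\ge e^{-o(nk)}$. These two bounds force $\mathbb E\mathcal D=o(\sqrt{nk})$. Finally, since $\psi$ is nondecreasing and Lipschitz,
$$\mathbb E\min_\pi\frac{\mathcal E_\pi}n\le\frac1n\sum_v\psi(\bar r_v)+O\Big(\frac{\mathbb E\mathcal D}{\sqrt{nk}}\Big)=\mathbb E\psi(\bar r)+o(1).\qquad∎$$

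### A.5. Proofs for Error and CFH

**Proof of Theorem 4.2.** Let $0<R<\infty$. The radii depend on $Z$ only through $ZZ^\top$, so minimizing $\sum_v\psi_s(r_v)$ is an isotropic rule. Lemma 3.1 and Theorem 4.1 give the limit $M_{\psi_s}(R)$. For every $a>R$, Markov's inequality and the constant choice $\bar r=r_R$ give
$$(1-R/a)\,\psi_s(r_a)\le M_{\psi_s}(R)\le\psi_s(r_R).$$
Hence $M_{\psi_s}(R)\in(0,\Phi(-s))$, and it tends to $0$ as $R\to\infty$. Taking $a=\sqrt R$ shows that it tends to $\Phi(-s)$ as $R\to0$.

For $R\in\{0,\infty\}$, compare $k$ with $\lceil(\log n)/R'\rceil$ by Lemma 3.2, and let $R'\to R$. When $R=0$, the random shuffle supplies the matching upper bound. ∎

**Proof of Proposition 4.3.** W.h.p., all distances between class-controlled features are $O(\sqrt{k+\log n})$. By Chebyshev's inequality, their averages within $V_+$, within $V_-$ and across the classes are all $(1+o(1))\mathbb E\|Z_1-Z_2\|$.

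Fix such a $Z$ and a shuffle $\pi$. Both $\bar b$ and $\mathbb E_A\bar d(\pi)$ are convex combinations of these three averages. The rows of $A$ are independent, and Hoeffding's (1963) moment generating function bound holds for sampling without replacement. So, for a constant $c>0$,
$$\mathbb P_A\big(|\bar d-\mathbb E_A\bar d|>\varepsilon\sqrt k\big)\le2\exp(-c\varepsilon^2nd/\log n).$$
Since $d\ge\log^5n$, a union bound over at most $n!$ shuffles completes the proof. ∎

### A.6. Proof of Theorem 5.1

The empirical spectral law of $A$ converges to the spectral measure $\nu$ of the $d$-regular tree, whose support is $[-2\sqrt{d-1},2\sqrt{d-1}]$ (McKay, 1981).

**Part (i).** The claim is trivial for $R=\infty$, so let $R<\infty$. For $\zeta=1/z+(d-1)z$ with $0<|z|<(d-1)^{-1/2}$, the tree recursion gives $\int(\zeta-x)^{-1}d\nu=z/(1-z^2)$. Integrating in $z$,
$$\int\log|\zeta-x|\,d\nu(x)=-\log|z|-(d/2-1)\log|1-z^2|.$$
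Let $z\to i/\sqrt{d-1}$ along the imaginary axis. This yields $\int\log(x^2/d)\,d\nu=\log\alpha$, where $\alpha=(1-1/d)^{d-1}$.

Fix $0<y<\alpha e^{-2R}$ and $t,\eta>0$. W.h.p., $\|Z\|_F^2\in[(1-\eta)nk,(1+\eta)nk]$. If also $\frac1n\sum_vr_v(\pi)^2\le y$, then the shuffled noise matrix lies in the ellipsoid
$$\big\{W:\ \operatorname{tr}W^\top(I_n+tA^2/d)W\le(1+\eta+ty)nk\big\}.$$
Its volume is at most $(2\pi e(1+\eta+ty))^{nk/2}\det(I_n+tA^2/d)^{-k/2}$. On the norm event, the Gaussian density is at most $(2\pi)^{-nk/2}e^{-(1-\eta)nk/2}$. Moreover, $\frac1n\log\det(I_n+tA^2/d)\ge\log(t\alpha)-o(1)$. So for one shuffle, the two events occur together with probability at most
$$\exp\Big(\frac{nk}2\Big[\eta+\log\frac{1+\eta+ty}{t\alpha}+o(1)\Big]\Big).$$
For large $t$ and small $\eta$, the limit of the bracket is below $-2R$. A union bound over at most $e^{(R+o(1))nk}$ shuffles proves (i).

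**Part (ii): the rule.** First let $R<\infty$, and set $\rho=\sqrt{1-e^{-2R}}$. Since $0$ is in the support of $\nu$, polynomial approximation gives an even polynomial $p$ with
$$\int p^2\,d\nu=1,\qquad\eta:=\frac1d\int x^2p^2\,d\nu\le\varepsilon .$$
Draw $W=p(A)\Xi$, where $\Xi$ is an independent $n\times k$ standard Gaussian matrix.

Let $L=2\deg p+2$. Call a node *good* if its ball of radius $L$ is a tree. All but $o(n)$ nodes are good. Color the nodes with $O(1)$ colors so that nodes of equal color are more than $L$ apart. A *cell* consists of the good nodes of one color and one class. Within a cell, the $W_u$ are i.i.d. $\mathcal N(0,I_k)$.

Write $w_u=W_u/\|W_u\|$ and $z_u=Z_u/\|Z_u\|$. In each cell, permute its own features to maximize $\sum_u\langle w_u,z_{\pi(u)}\rangle$. Leave the remaining nodes fixed. These linear assignment problems take polynomially many arithmetic operations. The rule is isotropic because the law of $W$ is rotation invariant.

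**Part (ii): the matching.** Put $x_u=z_{\pi(u)}$. Call a cell *large* if it has at least $n/\log n$ nodes. The other cells contain $o(n)$ nodes in total.

We use the standard cap estimate. For fixed $x\in(0,1)$, the projection of a uniform unit vector onto a fixed line or plane has norm at least $x$ with probability $(1-x^2)^{k/2}e^{o(k)}$. At $x=\rho$, this is $n^{-1+o(1)}$.

Fix $0<\rho'<\rho$. In a large cell, join node $u$ to feature $i$ if $\langle w_u,z_i\rangle\ge\rho'$. All degrees of this bipartite graph have the same binomial law, with mean $n^{\Omega(1)}$. W.h.p., they are all within a factor $1+o(1)$ of that mean. König's edge-coloring theorem then gives a matching that covers a $1-o(1)$ fraction of the cell. Hence the cell average of $\langle w_u,x_u\rangle$ is at least $\rho-o_{\mathbb P}(1)$.

For each $u$, a union bound gives $\max_i\langle w_u,z_i\rangle\le\rho+o_{\mathbb P}(1)$. By exchangeability within the cell, $\langle w_u,x_u\rangle\to\rho$ in probability.

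Now let $a$ be a unit vector such that $(w_u,a)$ is independent of the cell's features. The same union bound shows that the projection of $x_u$ onto $\operatorname{span}(w_u,a)$ has norm at most $\rho+o_{\mathbb P}(1)$. Its component along $w_u$ already tends to $\rho$. Therefore
$$\langle x_u,a\rangle=\rho\langle w_u,a\rangle+o_{\mathbb P}(1).$$
For $u,u'$ in different large cells, applying this twice gives
$$\langle x_u,x_{u'}\rangle=\rho^2\langle w_u,w_{u'}\rangle+o_{\mathbb P}(1)=\rho^2\,(p(A)^2)_{uu'}+o_{\mathbb P}(1).\tag{6}$$

**Part (ii): conclusion.** For all but $o(n)$ nodes $v$, the node and its neighbors lie in distinct large cells. The rule uses only directions, so each $\|Z_{\pi(u)}\|^2$ has the $\chi^2_k$ law. This gives norms $(1+o_{\mathbb P}(1))\sqrt k$ and uniform integrability. Since $\sum_{u,u'\in N_v}(p(A)^2)_{uu'}=d\eta$, equation (6) yields
$$r_v^2\to\omega:=1-\rho^2+\rho^2\eta\ \le\ e^{-2R}+\varepsilon,$$
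in probability and in mean. Lemma 3.1 gives the limiting error.

Since $p$ is even and trees are bipartite, $(p(A)^2)_{uv}=0$ for $u\in N_v$. By (6), the expected neighbor distance is $(1+o(1))\sqrt{2k}$, as is $\mathbb E\bar b$. Centering by empirical class means changes expected distances by only $O(\sqrt{k/n})$. Thus $\mathbb E\mathbf h=o(\sqrt k)$.

If $R=\infty$, choose a finite $R'$ with $e^{-2R'}\le\varepsilon/2$. Pad the features to dimension $\lceil(\log n)/R'\rceil$ as in Lemma 3.2, and apply the rule above with $\varepsilon/2$. By rotation invariance, projecting back to $\mathbb R^k$ preserves $\mathbb Er_v^2$ and the error. It also multiplies all expected distances by a common factor. All claims therefore carry over. ∎
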